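# Provable Covariance Guarantees for Black-Box Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference is often said to underestimate posterior uncertainty. This paper determines, up to universal constants, all the ways in which the covariance of the optimal Gaussian can differ from that of a log-concave target. Consider the ratios of variational to true standard deviations along the $d$ principal directions. Their average is at most $4$. The average of their reciprocals is $O(\sqrt{\log e\kappa})$, where $\kappa$ is the condition number. The existing bound in both cases is $\sqrt\kappa$. Refined forms of these inequalities are also sufficient: every list of ratios that obeys them occurs, up to constants, for some target. In particular, variational inference can *overestimate* every marginal variance by a factor of order $d/\log d$.

## 1 Introduction

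Let $p(z)\propto e^{-f(z)}$ be a posterior on $\mathbb R^d$. Gaussian variational inference (VI) replaces it by $q_w=\mathcal N(m,CC^\top)$, where $w=(m,C)$ minimizes

$$
F(w)=\underbrace{\mathbb E\, f(m+CU)}_{\text{energy } l(w)}-\log|\det C|,\qquad U\sim\mathcal N(0,I).
$$

Up to a constant, $F$ is the negative ELBO. For smooth, strongly convex $f$, black-box algorithms provably find the minimizer (Domke et al., 2023; Kim et al., 2023). The user then reports $CC^\top$ in place of the posterior covariance $\Sigma$. How wrong can that report be?

Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $\Sigma^{-1/2}C$ at the optimum. We call them the **ratios**, since they are the critical values of $\mathrm{sd}_q(v^\top z)/\mathrm{sd}_p(v^\top z)$ over directions $v$. They determine the pair of covariances up to a linear change of variables.

Domke (2020) showed that $CC^\top\succeq I/M$ when $f$ is $M$-smooth. If $f$ is also $c$-strongly convex, both covariances lie between $I/M$ and $I/c$. With $\kappa=M/c$, this gives

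$$
\kappa^{-1/2}\le\sigma_j\le\kappa^{1/2}. \tag{1}
$$

But (1) holds equally for the Laplace approximation, and even for the guess $I/M$. The sharper results we know of need further structure:

- Margossian and Saul (2023) show that factorized approximations shrink the marginal variances of *Gaussian* targets.
- Margossian and Saul (2025) prove exact recovery of correlations for *elliptically symmetric* targets.
- Katsevich and Rigollet (2024) bound the covariance error in the *large-sample* regime.
- Huggins et al. (2020) bound moment errors using divergences that must be estimated for the problem at hand.

Examples of overestimation appear in Turner and Sahani (2011) and, for mean-field predictive variances, in Odgers et al. (2026). This paper finds the worst case over all log-concave targets, for every $d$ and $\kappa$.

### 1.1 Contributions

**Overestimation:** (Thm. 1) The ratios average at most $4$, whatever the condition number.

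**Underestimation:** (Thm. 1) Their reciprocals average at most $48\sqrt{\log e\kappa}$. This is exponentially better than (1).

**A complete description:** (Thm. 6) Up to constants, (1) and the three inequalities of Thm. 1 are the only constraints on the ratios.

**Solution guarantees:** (Thm. 7) We obtain the worst-case order of the $k$-th largest and $k$-th smallest ratio, for all $k$, $d$ and $\kappa$.

The bound on the average ratio also extends to mean-field and non-Gaussian location-scale families (Thm. 8).

## 2 Preliminaries

**Notation.** Throughout, $f$ is convex, $\nabla f$ is Lipschitz, $e^{-f}$ is integrable, and $\min f=0$. We write $X\sim p$ and $Z=m+CU$. The target has *condition number at most $\kappa$* if $cI\preceq\nabla^2f\preceq c\kappa I$ almost everywhere for some $c>0$. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $t_\pm=\max(\pm t,0)$.

**Stationarity.** Since $f$ grows at least linearly, $F$ has a minimizer. There,

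$$
\mathbb E\,\nabla f(Z)=0,\qquad \mathbb E\,\nabla f(Z)U^\top=C^{-\top}. \tag{2}
$$

By Stein's identity, $(CC^\top)^{-1}=\mathbb E\,\nabla^2f(Z)$. Together with the Cramér–Rao and Brascamp–Lieb bounds on $\Sigma$, this proves (1).

**Stability.** Suppose $w$ satisfies (2), let $w'=(m',C')$, and let $s_j$ be the singular values of $C^{-1}C'$. Then

$$
F(w')-F(w)\ge\sum_j(s_j-1-\log s_j). \tag{3}
$$

To see this, multiply $C'$ on the right by an orthogonal matrix so that $C^{-1}C'\succeq0$. This does not change $q_{w'}$. Convexity of $l$ and (2) now give $l(w')\ge l(w)+\operatorname{tr}(C^{-1}C')-d$, which is (3). In particular, every stationary point is optimal, and the optimal covariance is unique.

**Whitened coordinates.** The ratios are affine invariant. So we may assume $\mathbb EX=0$, $\Sigma=I$ and $C=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$. An $M$-smooth $f$ becomes $M\lambda_{\max}(\Sigma)$-smooth in these coordinates. Hence a target with condition number at most $\kappa$ becomes $\kappa$-smooth.

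### 2.1 Covariance Guarantees and Convex Geometry

The bound on underestimation uses stochastic localization (Eldan, 2013). Eldan and Lehec (2014), Bizeul and Klartag (2025) and Bizeul (2026) used this process to compare log-concave and Gaussian averages. Closest to our Lem. 5 is the work of Paouris and Pathak (2026), who count the small eigenvalues of the localized covariance. Capping the diffusion coefficient is an idea from Eldan et al. (2020). Our version lets each coordinate run for its own length of time, which is what makes the bound sharp for every list of ratios.

We also use a theorem of Letwin (2026). If $Y$ is log-concave with mean $0$ and covariance $I$, then for every symmetric $B$,

$$
\operatorname{Var}(Y^\top BY)\le8\|B\|_F^2. \tag{4}
$$

As this result is recent, App. C reproduces its proof. Put $\mathcal T(v)=\mathbb E[(v^\top Y)YY^\top]$. Taking $B=\mathcal T(v)$ in (4) and applying Cauchy–Schwarz gives

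$$
\|\mathcal T(v)\|_F^2\le8\|v\|^2. \tag{5}
$$

## 3 Covariance of the Optimal Gaussian

### 3.1 Main Result

**Theorem 1.** *The ratios of the optimal Gaussian satisfy*

$$
\sum_j\sigma_j\le4d,\qquad \sqrt{\log d}\,\Big(\sum_j\sigma_j^2\Big)^{1/2}\le30d. \tag{6}
$$

*If $f$ is $\kappa$-smooth in whitened coordinates, then $\kappa\sigma_j^2\ge1$ for all $j$, and*

$$
\sum_j\frac{1}{\sigma_j\sqrt{\log(e\kappa\sigma_j^2)}}\le47d. \tag{7}
$$

*In particular, $\frac1d\sum_j\sigma_j^{-1}\le48\sqrt{\log e\kappa}$.*

Strong convexity is not assumed. The proof rests on four lemmas, whose proofs are in App. A. The first describes a property that $p$ and $q_w$ share. Call a square-integrable random vector $Y$ **balanced** if $\mathbb E\nabla f(Y)=0$ and $\mathbb E\langle\nabla f(Y),Y\rangle=d$.

**Lemma 2.** *Both $X$ and the optimal $Z$ are balanced. If $Y$ is balanced, then $\mathbb Ef(Y)\le d$, and every square-integrable $\xi$ on the same probability space satisfies*
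$$\mathbb E\langle\nabla f(Y),\xi\rangle\le\mathbb Ef(\xi)+d.$$

So no vector of low energy can be too strongly correlated with $\nabla f(Y)$. For (6) we take $Y=X$ and build $\xi$ from $q_w$. For (7) we take $Y=Z$ and build $\xi$ from $p$. The other three lemmas supply these vectors.

**Lemma 3.** *Let $X$ be whitened, let $G\sim\mathcal N(0,I)$ be independent of $X$, and let $\tau>0$. Put $V=X+\tau G$ and $\hat G=\mathbb E[G\mid V]$. Then $\tau\,\mathbb E[\nabla f(X)\mid V]=\hat G$, and $\mathbb E\hat G_j^2\ge\tau^2/(1+\tau^2)$ for every $j$.*

The identity is the classical formula for the score of a convolution (Blachman, 1965). The inequality is an instance of Bessel's.

**Lemma 4.** *At the optimum, $f(m+\sqrt{\log d}\;Cv)\le5d$ for every unit vector $v$.*

This holds because the energy would detect a large value of $f$ even in a tail of probability about $1/d$.

**Lemma 5.** *Let $Y$ be log-concave and compactly supported, with mean $0$ and covariance $I$. Let $W$ be a standard Brownian motion in $\mathbb R^d$, let $T_1,\dots,T_d\in(0,1]$, and put $d_t=\#\{j:T_j>t\}$. There is an adapted process $0\preceq\Theta_t\preceq I/2$ with*
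$$\mathbb E\operatorname{tr}\Theta_t\le\tfrac12d_t\,e^{1-1/(24t)}$$
*such that the vector*
$$\xi=\tfrac12\big(W_j(T_j)\big)_{j\le d}-\int_0^1\Theta_t\,dW_t$$
*satisfies $\mathbb E\varphi(\xi)\le\mathbb E\varphi(Y)$ for every convex $\varphi:\mathbb R^d\to\mathbb R$.*

Thus $Y$ dominates a Gaussian in convex order, up to a correction that is exponentially small for short times.

**Proof of Thm. 1.** Work in whitened coordinates.

*First bound in (6).* Apply Lem. 3 with $\tau=1$, and set $\xi=m+C\hat G=\mathbb E[m+CG\mid V]$. By Jensen's inequality, $\mathbb Ef(\xi)\le\mathbb Ef(Z)\le d$. Since $\xi$ is a function of $V$, Lems. 2 and 3 give

$$
\tfrac12\sum_j\sigma_j\le\mathbb E\langle\hat G,C\hat G\rangle=\mathbb E\langle\nabla f(X),\xi\rangle\le2d.
$$

*Second bound in (6).* Let $v=C\hat G/\|C\hat G\|$, or any fixed unit vector if $C\hat G=0$. Take $\xi=m+\sqrt{\log d}\,Cv$. Lems. 2–4 give

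$$
\sqrt{\log d}\;\mathbb E\|C\hat G\|=\mathbb E\langle\nabla f(X),\xi\rangle\le6d.
$$

We have $\mathbb E\|C\hat G\|^2\ge\frac12\|C\|_F^2$ and $\mathbb E\|C\hat G\|^4\le\mathbb E\|CG\|^4\le3\|C\|_F^4$. By Hölder's inequality,

$$
\mathbb E\|C\hat G\|\ge\frac{(\mathbb E\|C\hat G\|^2)^{3/2}}{(\mathbb E\|C\hat G\|^4)^{1/2}}\ge\frac{\|C\|_F}{\sqrt{24}}.
$$

The claim follows because $6\sqrt{24}<30$.

*Proof of (7).* Since $C^{-2}=\mathbb E\nabla^2f(Z)\preceq\kappa I$, we have $\kappa\sigma_j^2\ge1$. Define

$$
T_j=\frac1{24\,(3+\log(\kappa\sigma_j^2))},\qquad S=\sum_j\frac{\sqrt{T_j}}{\sigma_j}.
$$

Let $X_n$ be $X$ conditioned on $\|X\|\le n$ and then whitened by the symmetric square root of its covariance. As $f$ grows at most quadratically, $\mathbb Ef(X_n)\to\mathbb Ef(X)\le d$. Take $\xi$ and $\Theta$ from Lem. 5 with $Y=X_n$. Realize $Z=m+CU$ by setting $U_j=W_j(T_j)/\sqrt{T_j}$. By (2) and Lem. 2,

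$$
\frac S2-\mathbb E\Big\langle\nabla f(Z),\int_0^1\Theta_t\,dW_t\Big\rangle=\mathbb E\langle\nabla f(Z),\xi\rangle\le\mathbb Ef(X_n)+d. \tag{8}
$$

Let $D_t=\operatorname{diag}(\sigma_jT_j^{-1/2}\mathbf 1_{t<T_j})$. The Malliavin derivative of $\nabla f(Z)$ at time $t$ is $\nabla^2f(Z)D_t$. Gaussian integration by parts (Nualart, 2006, Sec. 1.3) therefore gives

$$
\mathbb E\Big\langle\nabla f(Z),\int_0^1\Theta_t\,dW_t\Big\rangle=\int_0^1\mathbb E\operatorname{tr}\big(\Theta_t\nabla^2f(Z)D_t\big)\,dt\le\kappa\int_0^1\|D_t\|_{\rm op}\,\mathbb E\operatorname{tr}\Theta_t\,dt.
$$

If $t<T_j$, then $\sigma_j\le\kappa^{-1/2}e^{1/(48t)-3/2}$ and $T_j^{-1/2}\le t^{-1/2}$. Using Lem. 5 and $d_t=\sum_j\mathbf 1_{t<T_j}$, the right side is at most

$$
\frac{\sqrt\kappa}{2\sqrt e}\sum_j\int_0^{T_j}t^{-1/2}e^{-1/(48t)}\,dt\le\sqrt{\frac\kappa e}\sum_j\sqrt{T_j}\,e^{-1/(48T_j)}=e^{-2}S.
$$

Letting $n\to\infty$ in (8) gives $(\frac12-e^{-2})S\le2d$, so $S\le5.5d$. Since $1/T_j\le72\log(e\kappa\sigma_j^2)$ and $5.5\sqrt{72}<47$, (7) follows.

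For the last claim, the terms with $\sigma_j\le1$ contribute at most $47d\sqrt{\log e\kappa}$ by (7). The others contribute at most $d$. ∎

### 3.2 Unimprovability

Thm. 1 has a full converse, including its logarithmic factors.

**Theorem 6.** *For every $b\ge1$ there is a $b'$, depending only on $b$, with the following property. Let $d\ge1$ and $\kappa\ge1$. Let $r_1\ge\dots\ge r_d$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$, and suppose that each of*

$$
\sum_jr_j,\qquad\sqrt{\log d}\,\Big(\sum_jr_j^2\Big)^{1/2},\qquad\sum_j\frac1{r_j\sqrt{\log(e\kappa r_j^2)}}
$$

*is at most $bd$. Then some target on $\mathbb R^d$ with condition number at most $b'\kappa$ has $r_j/b'\le\sigma_j\le b'r_j$ for every $j$.*

Taking $b=47$ shows that (1), (6) and (7) describe the possible lists of ratios, up to universal factors in the ratios and in $\kappa$.

The proof (in App. B) takes $f$ to be a smoothed maximum of two separable convex functions $f_0$ and $f_1$. In at least half of the coordinates, the variational mean has a small constant bias. These biases add up, so $f_1-f_0$ is of order $-d$ under $q_w$ and of order $+d$ under $p$. As a result, VI effectively sees only $f_0$, while the posterior sees only $f_1$. This leaves an energy budget of order $d$ for making $f_0$ and $f_1$ disagree in the remaining coordinates. The sums in Thm. 1 are the cost of that disagreement.

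### 3.3 Solution Guarantees

Together, the two theorems determine how many directions can be wrong by a given amount.

**Theorem 7.** *Let $1\le k\le d$ and $\kappa\ge1$. Over all targets on $\mathbb R^d$ with condition number at most $\kappa$,*

$$
\sup\sigma_k\asymp\min\Big\{\sqrt\kappa,\ \frac d{k+\sqrt{k\log d}}\Big\},\qquad
\sup\frac1{\sigma_{d+1-k}}\asymp\min\Big\{\sqrt\kappa,\ \frac dk\sqrt{\log\Big(e+\frac{\kappa k^2}{d^2}\Big)}\Big\}.
$$

*Proof.* Call the right sides $x_+$ and $x_-$, and put $y=\kappa k^2/d^2$. The bound $\sigma_k\lesssim x_+$ follows from (1) and (6).

Let $x=1/\sigma_{d+1-k}$. The summand in (7) decreases in $\sigma_j$, so $x\le47(d/k)\sqrt{\log(e\kappa/x^2)}$. Either $x\le d/k$, or this logarithm is at most $\log(ey)$. With (1), this gives $x\lesssim x_-$.

Conversely, take a list with $k$ entries equal to $\max(1,x_+)$, or $k$ entries equal to $1/x_-$, and all other entries equal to $1$. Both lists satisfy the hypotheses of Thm. 6 with a universal $b$. For the second list this uses

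$$
\log(e\kappa/x_-^2)\ge\max\Big\{1,\ \log\frac{ey}{\log(e+y)}\Big\}\gtrsim\log(e+y).
$$

To obtain condition number at most $\kappa$, apply this with $\kappa/b'$ in place of $\kappa$, which changes $x_\pm$ by bounded factors. If $\kappa<b'$, a Gaussian target suffices. ∎

In particular, (1) is sharp for the extreme ratios once the dimension is large. But only $O(d/\sqrt\kappa)$ ratios can be within a constant factor of either endpoint.

## 4 Analogous Result for Other Families

The first bound in (6) used only that $Z$ is balanced. This holds whenever the ELBO is stationary with respect to $m$ and to the dilation $C\mapsto tC$. It therefore covers diagonal and other structured scale matrices. The base distribution can also be changed.

**Theorem 8.** *Let $U$ have mean $0$ and covariance $I$, and suppose it can be coupled to $G\sim\mathcal N(0,I)$ with $\mathbb E\,UG^\top=\rho I$ for some $\rho>0$. If $Z=m+CU$ is balanced and $C$ is invertible, then*
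$$\frac1d\sum_j\sigma_j\le\frac8{\rho^2}.$$
*For Gaussian $U$ the bound is $4$. If $C$ is diagonal, the same bounds hold for the average marginal ratio $\frac1d\sum_i\mathrm{sd}_q(z_i)/\mathrm{sd}_p(z_i)$.*

*Proof.* Whiten the target, and rotate $(U,G)$ jointly so that $C=\operatorname{diag}(\sigma_j)$. Take $X$ independent of $(U,G)$. Apply Lem. 3 with $\tau=2/\rho$, and let $\xi=\mathbb E[Z\mid V]$. Then $\mathbb Ef(\xi)\le d$ and $\mathbb E(G_j-\hat G_j)^2\le\tau^{-2}$. Hence

$$
2\tau d\ge\tau\,\mathbb E\langle\nabla f(X),\xi\rangle=\sum_j\sigma_j\,\mathbb E\,\hat G_jU_j\ge\Big(\rho-\frac1\tau\Big)\sum_j\sigma_j.
$$

This proves the first claim. The Gaussian case was proved in Thm. 1.

Now let $C$ be diagonal in the original coordinates. The matrix $C^{-1}\Sigma C^{-1}$ has eigenvalues $\sigma_j^{-2}$ and diagonal entries $\Sigma_{ii}/C_{ii}^2$. Convexity of $t\mapsto t^{-1/2}$ gives $\sum_i|C_{ii}|/\sqrt{\Sigma_{ii}}\le\sum_j\sigma_j$. ∎

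A standardized Student-t base has the form $U=\lambda G$ for an independent scalar $\lambda>0$, so $\rho=\mathbb E\lambda$. A base with i.i.d. coordinates can be coupled monotonically in each coordinate. In neither case does $\rho$ depend on $d$.

## 5 Demonstration

We give three consequences for full-rank Gaussian VI.

**Most directions are roughly right.** Fix $\varepsilon\in(0,1)$. By Thm. 1 and Markov's inequality, there is a subspace of dimension at least $(1-\varepsilon)d$ in which every nonzero $v$ satisfies

$$
\frac{\varepsilon}{96\sqrt{\log e\kappa}}\le\frac{\mathrm{sd}_q(v^\top z)}{\mathrm{sd}_p(v^\top z)}\le\frac8\varepsilon.
$$

**The Laplace approximation has no such guarantee.** Let $f(z)=\sum_jg(z_j)$, where $g''=\kappa$ on a short interval around the mode and $g''=1$ elsewhere. As the interval shrinks, all $d$ ratios of the Laplace approximation tend to $\kappa^{-1/2}$. Exchanging the two curvatures sends all of them to $\kappa^{1/2}$.

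**Every marginal variance can be far too large.** Thm. 7 provides a target with $\sigma_1\gtrsim d/\sqrt{\log d}$, for $d\ge2$. Whiten it, and rotate the leading direction to $(1,\dots,1)/\sqrt d$. The posterior then has covariance $I$, yet every variational marginal variance is at least $\sigma_1^2/d\gtrsim d/\log d$. By (6), no larger order is possible when $\Sigma=I$.

Simultaneous underestimation is much more limited. When $\Sigma=I$, Jensen's inequality gives $\sum_i1/\mathrm{sd}_q(z_i)\le\sum_j1/\sigma_j$. So the marginal variances cannot all be too small by more than a factor $O(\log e\kappa)$.

## 6 Discussion

For log-concave targets, the ELBO limits the *total* distortion of the covariance to order $d$, and it says little about how that distortion is distributed. The typical direction is accurate to within a factor of order $\sqrt{\log e\kappa}$. A few directions can be wrong by a factor nearly as large as the dimension, on either side.

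These results have limits. The constants are not optimized. The targets in Thm. 6 are adversarial, and particular models may behave much better. The bound on underestimation is proved only for full-rank Gaussians. No such bound holds for mean-field families, even with Gaussian targets, and the right form for other base distributions remains open.

## References

- Barthe, F. and Klartag, B. (2020). Spectral gaps, symmetries and log-concave perturbations. *Bull. Hellenic Math. Soc.*
- Bizeul, P. (2026). Optimal MM\* bounds for convex bodies. arXiv:2607.29458.
- Bizeul, P. and Klartag, B. (2025). Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. Preprint.
- Blachman, N. (1965). The convolution inequality for entropy powers. *IEEE Trans. Inf. Theory.*
- Domke, J. (2020). Provable smoothness guarantees for black-box variational inference. *ICML.*
- Domke, J., Garrigos, G. and Gower, R. (2023). Provable convergence guarantees for black-box variational inference. *NeurIPS.*
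- Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA.*
- Eldan, R. and Lehec, J. (2014). Bounding the norm of a log-concave vector via thin-shell estimates. *GAFA Seminar Notes.*
- Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.*
- Huggins, J., Kasprzak, M., Campbell, T. and Broderick, T. (2020). Validated variational inference via practical posterior error bounds. *AISTATS.*
- Katsevich, A. and Rigollet, P. (2024). On the approximation accuracy of Gaussian variational inference. *Ann. Statist.*
- Kim, K., Oh, J., Wu, K., Ma, Y.-A. and Gardner, J. (2023). On the convergence of black-box variational inference. *NeurIPS.*
- Klartag, B. (2014). Logarithmically-concave moment measures I. *GAFA Seminar Notes.*
- Letwin, B. (2026). The KLS constant is $O(\log^{1/4}n)$. Preprint.
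- Margossian, C. and Saul, L. (2023). The shrinkage-delinkage trade-off. *UAI.*
- Margossian, C. and Saul, L. (2025). Variational inference in location-scale families: exact recovery of the mean and correlation matrix. *AISTATS.*
- Nualart, D. (2006). *The Malliavin Calculus and Related Topics.* Springer.
- Odgers, J., Riegler, B., Swaroop, S. and Fortuin, V. (2026). Gaussian mean field variational inference can overestimate predictive variance. arXiv:2606.25745.
- Paouris, G. and Pathak, R. (2026). Optimal mean width and metric entropy estimates for convex bodies. arXiv:2607.29522.
- Turner, R. and Sahani, M. (2011). Two problems with variational expectation maximisation for time-series models. In *Bayesian Time Series Models.*

## A Proofs for Technical Lemmas

**Proof of Lem. 2.** Integration by parts shows that $X$ is balanced, and (2) shows that $Z$ is. By convexity, $f(\xi)\ge f(Y)+\langle\nabla f(Y),\xi-Y\rangle$. Taking expectations,

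$$
\mathbb E\langle\nabla f(Y),\xi\rangle\le\mathbb Ef(\xi)-\mathbb Ef(Y)+d.
$$

Choosing $\xi$ to be a minimizer of $f$ gives $\mathbb Ef(Y)\le d$. The other claim follows from $f\ge0$. ∎

**Proof of Lem. 3.** Let $\varphi$ be smooth and compactly supported. Integrating by parts in $X$ and in $G$ gives

$$
\tau\,\mathbb E[\nabla f(X)\varphi(V)]=\tau\,\mathbb E\nabla\varphi(V)=\mathbb E[G\varphi(V)].
$$

This proves the identity. The variables $V_i/\sqrt{1+\tau^2}$ are orthonormal in $L^2$, and $\mathbb E\hat G_jV_j=\mathbb EG_jV_j=\tau$. Bessel's inequality gives $\mathbb E\hat G_j^2\ge\tau^2/(1+\tau^2)$. ∎

**Proof of Lem. 4.** Write $U=\zeta v+U^\perp$, where $\zeta\sim\mathcal N(0,1)$ is independent of $U^\perp$. Define the convex function $g(t)=\mathbb Ef(m+C(tv+U^\perp))$. Then $g(0)\le\mathbb Eg(\zeta)\le d$.

By (2), $\mathbb Eg'(\zeta)=0$ and $\mathbb E\zeta g'(\zeta)=1$. Averaging the inequality $g(t)\ge g(\zeta)+g'(\zeta)(t-\zeta)$ gives $\mathbb Eg(\zeta)-\inf g\le1$.

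Let $r=\sqrt{\log d}$. By Cauchy–Schwarz,

$$
\tfrac12=\mathbb E\big[\mathbf 1_{\zeta\ge r}\,e^{r\zeta-r^2/2}\big]\le\big(e^{r^2}\,\mathbb P(\zeta\ge r)\big)^{1/2},
$$

so $\mathbb P(\zeta\ge r)\ge1/(4d)$.

If $g(r)\le g(0)$, then $g(r)\le d$. Otherwise $g$ increases on $[r,\infty)$, so $(g(r)-\inf g)\,\mathbb P(\zeta\ge r)\le1$, and hence $g(r)\le5d$. Finally, $f(m+rCv)\le g(r)$ by Jensen's inequality. ∎

**Proof of Lem. 5.**

*The process.* Let $\pi$ be the density of $Y$. Let $\pi_t(x)\propto e^{\theta_t^\top x-x^\top Q_tx/2}\pi(x)$, with mean $a_t$ and covariance $A_t$. Let $E_t=\operatorname{span}\{e_j:T_j>t\}$, with orthogonal projection $P_t$. Define $\Gamma_t$ to be zero on $E_t^\perp$. On $E_t$, define it by applying $\lambda\mapsto\min(\lambda^{-1/2},\frac12)$ to the compression of $A_t^{-1}$ to $E_t$. With $K_t=A_t^{-1}\Gamma_t$, solve

$$
d\theta_t=K_t\,dW_t+K_tK_t^\top a_t\,dt,\qquad dQ_t=K_tK_t^\top dt,\qquad\theta_0=0,\ Q_0=0.
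$$

The coefficients are locally Lipschitz in $(\theta,Q)$. They are bounded while $\operatorname{tr}A_t^{-1}$ is bounded, because $\pi$ has compact support. For now, stop the process when $\operatorname{tr}A_t^{-1}$ reaches a level $\Lambda>d$.

Each $\pi_t$ is log-concave, since $Q_t\succeq0$. Itô's formula gives $d\pi_t(x)=\pi_t(x)(x-a_t)^\top K_t\,dW_t$, and therefore $da_t=\Gamma_t\,dW_t$.

*The inverse covariance.* Put $R=A^{-1/2}\Gamma$. The definition of $\Gamma$ gives $R^\top R=\Gamma A^{-1}\Gamma\preceq I$. Let $\mathcal T$ be the third-moment map of $A^{-1/2}(x-a)$ under $\pi_t$, and let $N_i=\mathcal T(Re_i)$. By symmetry of third moments and (5),

$$
\sum_i\|N_iv\|^2=\|\mathcal T(v)R\|_F^2\le8\|v\|^2,
$$

so $\sum_iN_i^2\preceq8I$. Itô's formula now yields

$$
dA=A^{1/2}\Big[\sum_iN_i\,dW_i-RR^\top dt\Big]A^{1/2},
$$

$$
d(A^{-1})=A^{-1/2}\Big[-\sum_iN_i\,dW_i+\Big(RR^\top+\sum_iN_i^2\Big)dt\Big]A^{-1/2}.
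$$

Fix a $d\times k$ matrix $O$ with orthonormal columns, and let $J=O^\top A^{-1}O$. The matrix $A^{-1/2}OJ^{-1/2}$ also has orthonormal columns. Compressing by it gives

$$
dJ=J^{1/2}\Big[-\sum_i\tilde N_i\,dW_i+D\,dt\Big]J^{1/2},\qquad\sum_i\tilde N_i^2\preceq8I,\qquad D\preceq9I.
$$

For an integer $n\ge1$, the drift of $\operatorname{tr}J^n$ is

$$
n\operatorname{tr}(J^nD)+\frac n2\sum_i\sum_{s=1}^{n-1}\operatorname{tr}(J^s\tilde N_iJ^{n-s}\tilde N_i)\le\big(9n+4n(n-1)\big)\operatorname{tr}J^n\le9n^2\operatorname{tr}J^n.
$$

Here $\operatorname{tr}(J^sNJ^{n-s}N)\le\operatorname{tr}(J^nN^2)$ for symmetric $N$, by the weighted AM–GM inequality in an eigenbasis of $J$. Since $J_0=I_k$, the stopped process satisfies

$$
\mathbb E\operatorname{tr}J_t^n\le k\,e^{9n^2t}. \tag{9}
$$

Taking $O=I$ and $n=1$, the probability of stopping by time $1$ is at most $de^9/\Lambda$. Letting $\Lambda\to\infty$ shows that the process exists on $[0,1]$. By Fatou's lemma, (9) holds without stopping.

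*Conclusion.* Set $\Theta_t=P_t/2-\Gamma_t$, so that $\xi=a_1$. Fix $t$ and let the columns of $O$ span $E_t$. Then $\operatorname{tr}\Theta_t$ is at most half the number of eigenvalues of $J_t$ above $4$. So for every integer $n\ge0$,

$$
\mathbb E\operatorname{tr}\Theta_t\le\tfrac12d_t\,4^{-n}e^{9n^2t}.
$$

Take $n=\lfloor1/(24t)\rfloor$. Since $\log4-\frac38>1$, the right side is at most $\frac12d_te^{-n}\le\frac12d_te^{1-1/(24t)}$.

Finally, $\pi_t(x)$ is a nonnegative local martingale, so $\mathbb E\pi_1\le\pi$. Both sides integrate to one, so they agree almost everywhere. Jensen's inequality gives $\mathbb E\varphi(a_1)\le\mathbb E\int\varphi\,d\pi_1=\mathbb E\varphi(Y)$. ∎

## B Proof for Example Targets

Let $\omega(t)=\sqrt{1+t^2}-1$. It satisfies $0\le\omega(t)\le\min(|t|,t^2/2)$, $|\omega'|\le1$ and $0\le\omega''\le1$. We first describe one-dimensional VI next to a steep wall.

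**Lemma 9.** *There is a universal $B_0$ such that the following holds for $B\ge B_0$. Let $g(t)=g_0(t)+Bt_-^2/2$, where $g_0$ is smooth and convex and $\omega(t)\le g_0(t)\le t^2$. Then the optimal Gaussian $\mathcal N(m,s^2)$ for $e^{-g}$ has $s\asymp(\log B)^{-1/2}$. If $g_0(t)=t^2/2$, then also $m\ge0.95$ and $s\le1$.*

*Proof.* Let $\zeta\sim\mathcal N(0,1)$ and $s_0=(2\log B)^{-1/2}$. For $R\ge0$ we have $\mathbb E(\zeta-R)_+^2\le e^{-R^2/2}$, so $\mathcal N(1,s_0^2)$ has energy at most $3$. As $g\ge0$, optimality forces $s\ge e^{-3}s_0$.

By Lem. 2, the optimal energy is at most $1$. Thus $\omega(m)\le1$, which gives $|m|\le2$. With $R=m/s$, we also get

$$
\mathbb E(\zeta-R)_+^2\le\frac2{Bs^2}\lesssim\frac{\log B}B.
$$

On the other hand, $\mathbb E(\zeta-\sqrt{\log B})_+^2=B^{-1/2-o(1)}$. So for large $B$ we have $R\ge\sqrt{\log B}$. Hence $m>0$ and $s\le2/\sqrt{\log B}$.

If $g_0=t^2/2$, stationarity reads $m=Bs\,\mathbb E(\zeta-R)_+$ and $s^2(1+B\,\mathbb P(\zeta>R))=1$. Thus $s\le1$, and

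$$
m^2=(1-s^2)\,\frac{R\,\mathbb E(\zeta-R)_+}{\mathbb P(\zeta>R)}.
$$

As $B\to\infty$, we have $s\to0$ and $R\to\infty$, so $m\to1$. ∎

As $B\to\infty$, the density proportional to $\exp(-t^2/2-Bt_-^2/2+t/20)$ tends to $\mathcal N(\frac1{20},1)$ conditioned to be positive. That limit has mean below $\frac1{20}+\sqrt{2/\pi}<0.85$. Enlarge $B_0$ so that the mean is at most $0.85$ for all $B\ge B_0$.

**Proof of Thm. 6.** In this proof, hidden constants may depend on $b$. Let $\eta=1/3200$, let $d_0$ be a large universal constant, and put

$$
\delta=\min\Big\{\frac\eta{4b},\frac1{2bd_0}\Big\},\qquad L_j=\log(e\kappa r_j^2),\qquad A_j=\delta\max\Big\{r_j,\frac1{r_j\sqrt{L_j}}\Big\}.
$$

Then $\sum_jA_j\le2\delta bd\le\eta d/2$ and $A_j\le\sqrt\kappa$.

*Step 1: two separable targets.* Call $j$ *neutral* if $A_j\le1$. Otherwise, call it *wide* if $r_j\ge1$ and *narrow* if $r_j<1$. At least $d/2$ coordinates are neutral. Define convex functions $\alpha_j$ and $\beta_j$ as follows.

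| Type | $\alpha_j(t)$ | $\beta_j(t)-\alpha_j(t)$ | $B_j$ |
|---|---|---|---|
| wide | $\frac12t^2$ | $\omega(A_jt)$ | |
| narrow | $\frac12t^2+\frac12A_j^2B_jt_-^2+\omega(A_jt)$ | $-\omega(A_jt)$ | $B_0\kappa r_j^2$ |
| neutral | $\frac12t^2+\frac12B_jt_-^2$ | $(0.9-t)/20$ | $B_0e^{\delta^2/r_j^2}$ |

For narrow $j$, we have $A_j^2B_j\le B_0\kappa$ and $\log B_j\asymp L_j$. For neutral $j$, we have $r_j\le1/\delta$ and $\delta^2/r_j^2\le L_j$, so $B_j\le eB_0\kappa/\delta^2$ and $\log B_j\asymp r_j^{-2}$. Thus $1\le\alpha_j'',\beta_j''\lesssim\kappa$ in all cases.

Let $f_0(z)=\sum_j\alpha_j(z_j)$ and $f_1(z)=\sum_j\beta_j(z_j)$. Let $p_1\propto e^{-f_1}$. Let $q_0$ be the product of the optimal Gaussians for the densities $e^{-\alpha_j}$. It satisfies (2) for $f_0$, so it is optimal for $f_0$. The coordinate standard deviations have the following orders.

| Type | under $q_0$ | under $p_1$ |
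|---|---|---|
| wide | $1$ | $1/A_j$ |
| narrow | $1/(A_j\sqrt{\log B_j})$ | $1$ |
| neutral | $1/\sqrt{\log B_j}$ | $1$ |

For $q_0$, the wide case is immediate. The other two follow from Lem. 9, applied in the variable $A_jt$ for narrow $j$. For $p_1$, each unnormalized density lies between two fixed nonnegative functions with positive integrals and finite second moments. For wide $j$, this holds in the variable $A_jt$. In every row, the quotient of the two entries is $\asymp r_j$.

If $d<d_0$, all coordinates are neutral. The same comparison shows that $e^{-\alpha_j}$ has standard deviation $\asymp1$, so $f=f_0$ proves the theorem. From now on, assume $d\ge d_0$.

*Step 2: joining them.* Define

$$
\Phi(x)=\begin{cases}0,&x\le-\eta d,\\ (x+\eta d)^2/(4\eta d),&|x|\le\eta d,\\ x,&x\ge\eta d.\end{cases}
$$

Put $\Delta=f_1-f_0$ and $f=f_0+\Phi(\Delta)$. (We do not normalize $\min f$ here.) Then $f\ge\max(f_0,f_1)$, and almost everywhere

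$$
\nabla^2f=(1-\Phi')\nabla^2f_0+\Phi'\,\nabla^2f_1+\Phi''\,\nabla\Delta\nabla\Delta^\top.
$$

We have $0\le\Phi'\le1$ and $0\le\Phi''\le1/(2\eta d)$. Also $\|\nabla\Delta\|^2\le d+\sum_jA_j^2\le d(1+\sqrt\kappa)$. So $f$ is $1$-strongly convex and $O(\kappa)$-smooth.

Let $N(z)=\sum_{j\text{ neutral}}(0.9-z_j)/20$. By the choice of $B_0$, each term has mean at most $-1/400$ under $q_0$ and at least $1/400$ under $p_1$. Hence

$$
\mathbb E_{q_0}N\le-4\eta d,\qquad\mathbb E_{p_1}N\ge4\eta d.
$$

*Step 3: the variational covariance is comparable to that of $q_0$.* We have $\Delta\le\bar\Delta:=N+\sum_{j\text{ wide}}A_j|z_j|$, and $\mathbb E_{q_0}\bar\Delta\le-3\eta d$. View $\bar\Delta$ as a function of the standard normal vector underlying $q_0$. For $d_0$ large, its squared Lipschitz constant is at most

$$
d+\delta^2\sum_jr_j^2\le d+\frac{\eta^2d^2}{16\log d}\le\frac{\eta^2d^2}{\log d}.
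$$

Since $\Phi(x)\le(x+\eta d)_+$, Gaussian concentration gives

$$
\mathbb E_{q_0}\Phi(\Delta)\le\int_{2\eta d}^\infty\exp\Big(-\frac{x^2\log d}{2\eta^2d^2}\Big)dx\le\frac{\eta}{2d\log d}\le1.
$$

Let $F$ and $F_0$ be the objectives for $f$ and $f_0$, and let $q$ minimize $F$. Then

$$
F_0(q)\le F(q)\le F(q_0)\le F_0(q_0)+1.
$$

Applying (3) to $F_0$ puts every $s_j$ in $[1/7,4]$. That is,

$$
\tfrac1{49}\operatorname{Cov}(q_0)\preceq\operatorname{Cov}(q)\preceq16\operatorname{Cov}(q_0).
$$

*Step 4: the posterior covariance is comparable to that of $p_1$.* We have $\Delta\ge N-\sum_{j\text{ narrow}}A_j|z_j|$. The density $p_1$ is $1$-strongly log-concave, so $\operatorname{Var}_{p_1}N\le d$. By Chebyshev's inequality, $p_1(N<3\eta d)\le1/4$ for $d_0$ large.

For narrow $j$, the law of $|z_j|$ under $p_1$ is a mixture of half-normal laws with scales at most $1$. So the narrow sum has mean at most $\eta d/2$, and it exceeds $2\eta d$ with probability at most $1/4$. Thus $p_1(\Delta\ge\eta d)\ge1/2$.

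On that event $f=f_1$, and everywhere $f\ge f_1$. It follows that $p\le2p_1$, and hence $\Sigma\preceq2\operatorname{Cov}(p_1)$.

For the reverse bound, let $s$ be the standard deviation of $v^\top z$ under $p_1$. A log-concave density on $\mathbb R$ with standard deviation $s$ is bounded by $1/s$. So the density of $v^\top z$ under $p$ is bounded by $2/s$, which forces its variance to be at least $s^2/48$. Therefore

$$
\tfrac1{48}\operatorname{Cov}(p_1)\preceq\Sigma\preceq2\operatorname{Cov}(p_1).
$$

The matrices $\operatorname{Cov}(q_0)$ and $\operatorname{Cov}(p_1)$ are diagonal, and the quotients of their entries are $\asymp r_j^2$. Steps 3 and 4 and the Courant–Fischer theorem give $\sigma_j\asymp r_j$ for every $j$. ∎

## C Proof of the Quadratic Variance Bound

This section reproduces the argument for (4), which is due to Letwin (2026). By approximation and rotation, assume that $B$ is diagonal and invertible, and that $Y$ has density $e^{-g}$ on a convex body, with $g$ convex and smooth up to the boundary. Three published facts are used.

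1. *Moment map* (Klartag, 2014). There is a smooth convex $\psi$ such that $\nu=e^{-\psi}$ is a probability density and $\nabla\psi$ pushes $\nu$ to the law of $Y$. The Hessian $H=\nabla^2\psi$ is positive definite and bounded. The operator $Lu=\operatorname{tr}(H^{-1}\nabla^2u)-\langle\nabla g(\nabla\psi),\nabla u\rangle$ satisfies $\int vLu\,d\nu=-\int\langle H^{-1}\nabla u,\nabla v\rangle\,d\nu$ when $u$ or $v$ has compact support.
2. *Brascamp–Lieb inequality.* $\operatorname{Var}_\nu u\le\int\langle H^{-1}\nabla u,\nabla u\rangle\,d\nu$.
3. *$H^{-1}$ inequality* (Barthe and Klartag, 2020). For a log-concave law and a smooth $u$ with $u,\nabla u\in L^2$ and $\mathbb E\nabla u=0$, one has $\operatorname{Var}u\le\sum_i\|\partial_iu\|_{-1}^2$. Here $\|v\|_{-1}=\sup\{\mathbb E\,v\varphi:\mathbb E\|\nabla\varphi\|^2\le1\}$.

We first check that $\int Lu\,d\nu\le0$ whenever $u$ is smooth and bounded and $Lu$ is bounded below. The function $L\psi$ is bounded. Testing it against $\min\{1,(2-\psi/n)_+\}$ gives

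$$
\int_{n<\psi<2n}\langle H^{-1}\nabla\psi,\nabla\psi\rangle\,d\nu=O(n).
$$

Let $\chi_n=\chi(\psi/n)$, where $\chi$ is a smooth cutoff equal to $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Then $\|L\chi_n\|_{L^1(\nu)}=O(1/n)$. So $\int\chi_nLu\,d\nu=\int uL\chi_n\,d\nu\to0$, and Fatou's lemma gives the claim.

Differentiating the identity $\log\det H=-\psi+g(\nabla\psi)$ twice gives

$$
LH=-H+Q+H\,\nabla^2g(\nabla\psi)\,H,\qquad Q_{ij}=\operatorname{tr}(H^{-1}\partial_iH\,H^{-1}\partial_jH).
$$

Put $P=|B|$, $u=\operatorname{tr}(PHPH)$ and $D=\sum_{i,j}(H^{-1})_{ij}\operatorname{tr}(P\,\partial_iH\,P\,\partial_jH)$. Since $g$ is convex,

$$
\tfrac12Lu\ge-u+\operatorname{tr}(PHPQ)+D.
$$

At a given point, choose linear coordinates in which $H=I$ and $P=\operatorname{diag}(\lambda_i)$. By symmetry of the third derivatives $\psi_{ijk}$,

$$
\operatorname{tr}(PHPQ)=\sum_{i,j,k}\lambda_i^2\psi_{ijk}^2\ge\sum_{i,j,k}\lambda_i\lambda_j\psi_{ijk}^2=D\ge0.
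$$

Integrating gives $\mathbb E_\nu u\ge2\,\mathbb E_\nu D$.

Integration by parts shows that $\mathbb E_\nu H=\operatorname{Cov}Y=I$. Applying fact 2 to the entries of $P^{1/2}HP^{1/2}$ then gives $\mathbb E_\nu D\ge\mathbb E_\nu u-\|B\|_F^2$. Therefore $\mathbb E_\nu u\le2\|B\|_F^2$.

Finally, let $\tilde Y=P^{1/2}Y$, realized as $P^{1/2}\nabla\psi$ under $\nu$. Integration by parts gives $\mathbb E[\tilde Y\varphi(\tilde Y)]=\mathbb E[P^{1/2}HP^{1/2}\nabla\varphi(\tilde Y)]$. By Cauchy–Schwarz, $\sum_i\|\tilde Y_i\|_{-1}^2\le\mathbb E_\nu u$. Since $Y^\top BY=\sum_i\pm\tilde Y_i^2$, fact 3 yields

$$
\operatorname{Var}(Y^\top BY)\le4\,\mathbb E_\nu u\le8\|B\|_F^2.\qquad∎
$$
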